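# A pairing law for the De Cock–De Moor spectra in arbitrary rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P,Q,R$ solve the discrete Lyapunov and Sylvester equations generated by a real matrix $A$ and an update $A_2=A+VW^\top$, where $V,W$ are real with $m$ columns. For $m=1$, the De Cock–De Moor identity equates the spectra of $P^{-1}RQ^{-1}R^\top$ and $(I+PQ)^{-1}$. We show that no polynomial relation between these spectra survives for $m\ge2$, but a parity law does: the determinant of an explicit pencil in $P,Q,R$ never changes sign on the real line. When $A,A_2$ are Schur-stable and $P,Q$ are positive definite, this forces the principal angles into pairs. The logarithmic gaps within the pairs are weakly majorized by a function of the past/future canonical correlations. With $m$ unrestricted, the resulting bounds on single gaps describe exactly the joint range of the angles and the smallest correlation. Two columns suffice when the angles are distinct and acute and the bounds are strict.

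## 1. Introduction

How far can the principal angles of a multivariable model stray from its canonical correlations? Take $A\in\mathbb R^{n\times n}$ and $V,W\in\mathbb R^{n\times m}$, put $A_2=A+VW^\top$, and let $P,Q,R$ be the Gramians in (3) below. The angles and the correlations are encoded, respectively, by
$$
P^{-1}RQ^{-1}R^\top\qquad\text{and}\qquad(I+PQ)^{-1}. \tag{1}
$$
For $m=1$ these matrices are isospectral. For $m=2$ they can be far apart. Here and throughout let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. The data $A=J/2$, $V=I$, $W=J$ give $P=Q=\frac43I$ and $R=-\frac43J$, so the matrices in (1) are $I$ and $\frac9{25}I$. We ask whether the two spectra are related at all once $m\ge2$.

They are, through a relation of a different kind. In the stable case write them as $\{\cos^2\theta_i\}$ and $\{\cos^2\varphi_i\}$, with both lists of angles increasing. Whatever the value of $m$,
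$$
\sin\frac{\theta_k}2\ \ge\ \tan\frac{\varphi_1}2\,\sin\frac{\theta_{k+1}}2\qquad\text{for every odd }k<n. \tag{2}
$$
Thus $\theta_1$ is tied to $\theta_2$, then $\theta_3$ to $\theta_4$, and so on. As the smallest canonical correlation $\sin\varphi_1$ tends to one, each pair coalesces, although it may do so anywhere in $[0,\pi/2]$.

The argument has an algebraic part and a variational part. A Lyapunov identity with one free parameter shows that the real eigenvalues of a $2n\times2n$ pencil have even multiplicity. Minimization over all matrices with that property then converts the parity statement into a majorization.

The rank-one identity originates with De Cock (2002) and was posed by De Cock and De Moor (2004) as Problem 9.1, together with the observation that it fails for several columns. Scherrer (2002) treated the related statement in stochastic realization. Direct proofs are due to Gillberg and Löfberg (2026) and Humpherys (2026). Gillberg and Löfberg ask for a higher-rank analogue under an additional kernel or all-pass hypothesis. Our question concerns what holds without one.

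There are three results. The first is the sign property of the pencil, which needs no stability. The second is a family of inequalities for stable data, of which (2) is the simplest. The third is a converse, which determines the lists of angles compatible with a given smallest correlation. Sections 3–5 prove them in this order. Section 6 discusses their scope, including why they do not determine the joint range of both complete lists, and Section 7 draws consequences.

## 2. Statement

Let $\mathcal D_m$ be the set of real data $(A,V,W)$ as above for which no product of two eigenvalues from $\sigma(A)\cup\sigma(A_2)$, repetitions allowed, equals $1$. On $\mathcal D_m$ the equations
$$
P=APA^\top+VV^\top,\qquad Q=A_2^\top QA_2+WW^\top,\qquad R=ARA_2+VW^\top \tag{3}
$$
are uniquely solvable, and $P,Q$ are symmetric. Define
$$
\Pi=\begin{pmatrix}P&R\\R^\top&Q\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}P&I\\-I&Q\end{pmatrix}.
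$$

Call a datum *stable* if $A,A_2$ are Schur-stable and $P,Q\succ0$. Then $\Pi$ is a Gram matrix, and there are unique lists
$$
0\le\theta_1\le\dots\le\theta_n\le\frac\pi2,\qquad 0<\varphi_1\le\dots\le\varphi_n<\frac\pi2
$$
such that, as multisets,
$$
\{\cos^2\theta_i\}=\sigma(P^{-1}RQ^{-1}R^\top),\qquad \{\cos^2\varphi_i\}=\sigma\big((I+PQ)^{-1}\big).
$$
We extend the first list to an increasing list of length $2n$ by
$$
\theta_{2n+1-k}=\pi-\theta_k\qquad(1\le k\le n). \tag{4}
$$

**Remark 1 (Interpretation).** The angles $\theta_1,\dots,\theta_n$ are the principal angles between the row spaces of $[V,AV,\dots]$ and $[W,A_2^\top W,\dots]$. The numbers $\sin\varphi_i$ are the nonzero past/future canonical correlations of the $m$-variate process
$$
x(k+1)=Ax(k)+V\varepsilon(k),\qquad y(k)=-W^\top x(k)+\varepsilon(k)
$$
with unit innovation covariance (De Cock, 2002). The rank-one identity reads $\theta_i=\varphi_i$. The proofs below do not use this interpretation.

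**Theorem 2 (Parity).** *For every $m\ge1$ and every datum in $\mathcal D_m$, the polynomial $\rho\mapsto\det(\Pi-\rho\Gamma)$ does not change sign on $\mathbb R$. For stable data it is nonnegative.*

**Theorem 3 (Pairing law).** *For every $m\ge1$, every stable datum and every $\mathcal I\subset\{1,\dots,n\}$,*
$$
\prod_{i\in\mathcal I}\sin\frac{\theta_{2i-1}}2\ \ge\ \prod_{j=1}^{|\mathcal I|}\tan\frac{\varphi_j}2\ \prod_{i\in\mathcal I}\sin\frac{\theta_{2i}}2 . \tag{5}
$$

For $\theta_1>0$, this says that the $n$ gaps $\log\sin(\theta_{2i}/2)-\log\sin(\theta_{2i-1}/2)$ are weakly majorized by the $n$ numbers $\log\cot(\varphi_j/2)$.

**Theorem 4 (Converse).** *Let $0\le\theta_1\le\dots\le\theta_n\le\pi/2$, extended by (4), and let $0<\varphi<\pi/2$.*

*(i) There is a stable datum, for some $m$, with these principal angles and with $\varphi_1=\varphi$ if and only if*
$$
\sin\frac{\theta_k}2\ \ge\ \tan\frac\varphi2\,\sin\frac{\theta_{k+1}}2\qquad\text{for every odd }k\le n. \tag{6}
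$$
*One can then take $m=2n$ and $\varphi_1=\dots=\varphi_n=\varphi$.*

*(ii) If $0<\theta_1<\dots<\theta_n<\pi/2$ and the inequalities (6) are strict, there is a stable datum with $m=2$, these principal angles, and $\varphi_1=\varphi$.*

*(iii) Any two strictly increasing lists $(\theta_i)_{i=1}^n$, $(\varphi_i)_{i=1}^n$ in $(0,\pi/2)$ with $\varphi_i<\theta_i$ for all $i$ come from a stable datum with $m=2$.*

When $n$ is odd, the last condition in (6) is simply $\theta_n\ge\varphi$.

## 3. The Lyapunov-pencil step

On $\mathcal D_m$, neither $1$ nor $-1$ is an eigenvalue of $A$ or $A_2$. We may therefore pass to continuous time by setting
$$
\begin{aligned}
a&=2(I-A)^{-1}-I,& v&=\sqrt2\,(I-A)^{-1}V,\\
b&=2(I-A_2)^{-1}-I,& w&=\sqrt2\,(I-A_2^\top)^{-1}W.
\end{aligned} \tag{7}
$$
The matrices $a,b$ are invertible. Schur stability of $A,A_2$ corresponds to *positive stability* of $a,b$, meaning that all their eigenvalues have positive real part. Direct multiplication gives
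$$
\begin{aligned}
aR+Rb&=2(I-A)^{-1}(R-ARA_2)(I-A_2)^{-1},\\
b-a&=2(I-A)^{-1}(A_2-A)(I-A_2)^{-1},
\end{aligned}
$$
and similar formulas for $P$ and $Q$. Hence (3) and $A_2=A+VW^\top$ are together equivalent to
$$
aP+Pa^\top=vv^\top,\qquad b^\top Q+Qb=ww^\top,\qquad aR+Rb=b-a=vw^\top. \tag{8}
$$

**Lemma 5 (A one-parameter Lyapunov identity).** *Assume (8), with $P,Q$ symmetric and $P$ invertible. Put*
$$
\begin{aligned}
\Xi(\rho)&=(1-\rho)^2Q-(R+\rho I)^\top P^{-1}(R-\rho I),\\
G(\rho)&=(1-\rho)w-(R+\rho I)^\top P^{-1}v.
\end{aligned}
$$
*Then*
$$
\Xi(\rho)\,b+b^\top\Xi(\rho)^\top=G(\rho)G(\rho)^\top. \tag{9}
$$

*Proof.* Write $R_\pm=R\pm\rho I$. By (8),
$$
(1-\rho)vw^\top=aR_++R_-b,\qquad P^{-1}vv^\top P^{-1}=P^{-1}a+a^\top P^{-1}.
$$
Consequently
$$
\begin{aligned}
GG^\top={}&(1-\rho)^2(Qb+b^\top Q)+R_+^\top(P^{-1}a+a^\top P^{-1})R_+\\
&-R_+^\top P^{-1}(aR_++R_-b)-(aR_++R_-b)^\top P^{-1}R_+ .
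\end{aligned}
$$
The terms containing $a$ cancel, and (9) remains. ∎

*Proof of Theorem 2.* Put $f(\rho)=\det(\Pi-\rho\Gamma)$, and suppose first that $P$ is invertible. A Schur complement gives $f(\rho)=\det P\,\det\Xi(\rho)$ for $\rho\ne1$, hence for all $\rho$.

For real $\rho$, the real matrix $\Xi(\rho)b$ has positive semidefinite symmetric part by (9). Its real eigenvalues are therefore nonnegative, and so is its determinant. Thus
$$
\det P\,\det b\ f(\rho)\ge0\qquad(\rho\in\mathbb R).
$$
The first two factors are nonzero, and for stable data they are positive.

Finally, $\det P$ is a nonzero rational function of the data, so the data with $P$ invertible are dense in $\mathcal D_m$. The inequality $f(\rho)f(\rho')\ge0$ extends to all of $\mathcal D_m$ by continuity. ∎

## 4. Even multiplicities, majorization, and the pairing law

Let $\mathcal E$ be the set of real $2n\times2n$ matrices whose real eigenvalues all have even algebraic multiplicity. Equivalently, the characteristic polynomial is nonnegative on $\mathbb R$. This set is closed and invariant under similarity. Its boundary is singular, so the next lemma must allow every Jordan structure.

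**Lemma 6 (Gradients at minima square to zero).** *Let a real function $\Psi$ be differentiable at $X\in\mathcal E$, with derivative $Y\mapsto\operatorname{tr}(\Theta Y)$. If $X$ is a local minimum of $\Psi$ on $\mathcal E$, then $\Theta X=X\Theta$ and $\Theta^2=0$.*

*Proof.* Every differentiable curve $X(\tau)$ with $X(0)=X$ that stays in $\mathcal E$ for small $|\tau|$ satisfies $\operatorname{tr}(\Theta X'(0))=0$. The curves $e^{\tau Y}Xe^{-\tau Y}$ give $\Theta X=X\Theta$.

After a real similarity, $X$ is block diagonal. One block, possibly absent, has no real eigenvalue, and the others are Jordan blocks with real eigenvalues. Changing a single off-diagonal block preserves the characteristic polynomial, so $\Theta$ is block diagonal. A small change of the first block creates no real eigenvalue, so the corresponding block of $\Theta$ vanishes.

Now consider a Jordan block $\lambda I+Z$ of order $k$, with ones on the superdiagonal and coordinate vectors $e_1,\dots,e_k$. The matching block of $\Theta$ commutes with $Z$ and so equals $\sum_{j<k}\vartheta_jZ^j$. Fix an integer $h$ with $1\le h\le(k+1)/2$.

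- If $2h\le k$, add $2\tau e_he_1^\top-\tau^2e_{2h}e_1^\top$ to $X$.
- If $2h=k+1$, then $k$ is odd, so $\lambda$ has a second Jordan block. Let $e_{k+1}$ be its first coordinate vector, and add $2\tau e_he_1^\top+\tau e_ke_{k+1}^\top-\tau e_{k+1}e_1^\top$ to $X$.

In both cases the span of $e_1,\dots,e_{2h}$ stays invariant, and the induced map on the quotient is unchanged. Expansion along the first column shows that the characteristic polynomial on this span changes from $(x-\lambda)^{2h}$ to
$$
(x-\lambda)^{2h}-2\tau(x-\lambda)^h+\tau^2=\big((x-\lambda)^h-\tau\big)^2 .
$$
The curve therefore lies in $\mathcal E$. Since $\Theta$ is block diagonal, $0=\operatorname{tr}(\Theta X'(0))=2\vartheta_{h-1}$. Only powers $Z^j$ with $j\ge k/2$ remain, and the block squares to zero. ∎

Recall that a *symmetric gauge* $\Phi$ is a norm invariant under permutations and sign changes. Applied to singular values, it defines a unitarily invariant norm $\|\cdot\|_\Phi$. Write $\lambda(\cdot)$ for the increasing list of eigenvalues. The Gel'fand–Naimark theorem (Bhatia, 1997, Theorem III.4.5) implies that, for positive definite $M_1,M_2$,
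$$
\Phi\big(\log\lambda(M_1M_2)-\log\lambda(M_1)\big)\le\Phi\big(\log\lambda(M_2)\big). \tag{10}
$$

**Proposition 7 (Gap majorization).** *Let $H,K$ be real matrices of order $2n$. Suppose that $H$ is symmetric with eigenvalues $0<d_1\le\dots\le d_{2n}$, and that $K$ is skew-symmetric with eigenvalues $\pm\mathrm i\sinh y_j$, where $y_1\ge\dots\ge y_n\ge0$. If $\det\big(H-\rho(I+K)\big)\ge0$ for all real $\rho$, then*
$$
\sum_{i\in\mathcal I}\log\frac{d_{2i}}{d_{2i-1}}\le2\sum_{j=1}^{|\mathcal I|}y_j\qquad\text{for every }\mathcal I\subset\{1,\dots,n\}.
$$

*Proof.* We minimize over $\mathcal E$ a cost that charges slightly more for keeping a skew part than for moving the symmetric part. The minimizer will be symmetric, and so will have a doubled spectrum.

*1. The cost.* Let $k=|\mathcal I|\ge1$, let $p\ge2$ be an even integer, and put
$$
\Phi(x)=\Big(\sum_u(u^\top x)^p\Big)^{1/p},
$$
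where $u$ ranges over the vectors in $\{0,\pm1\}^{2n}$ with exactly $2k$ nonzero entries. This is a symmetric gauge. It dominates the sum of the $2k$ largest $|x_i|$ and converges to that sum as $p\to\infty$.

Subscripts $s$ and $a$ will denote symmetric and skew parts. On the open set $\mathcal A=\{X:X_s\succ0\}$ define
$$
\alpha(X)=\Phi\big(\log\lambda(HX_s)\big),\qquad
\beta(X)=\Phi\big(\operatorname{arsinh}\lambda(\mathrm iX_s^{-1}X_a)\big),
$$
and, for $\epsilon>0$,
$$
\Psi=(\epsilon^p+\alpha^p)^{1/p}+(1+\epsilon)\beta .
$$
The function $\beta$ is invariant under congruence. Since $\Phi^p$ is a symmetric polynomial, $\alpha^p$ and $\beta^p$ are polynomials in the entries of the Hermitian matrices
$$
\log(H^{1/2}X_sH^{1/2})\qquad\text{and}\qquad\operatorname{arsinh}(\mathrm iX_s^{-1/2}X_aX_s^{-1/2}),
$$
respectively. Hence $\Psi$ is smooth wherever $X_a\ne0$.

A bound on $\alpha$ confines $X_s$ to a compact set of positive definite matrices, and a bound on $\beta$ then bounds $X_a$. So the sublevel sets of $\Psi$ are compact. By hypothesis, $X_0=H^{-1/2}(I+K)H^{-1/2}$ belongs to $\mathcal E\cap\mathcal A$. Thus $\Psi$ has a minimizer $X$ on $\mathcal E\cap\mathcal A$, and
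$$
\alpha(X)\le\Psi(X_0)=\epsilon+(1+\epsilon)\,\Phi(y_1,y_1,\dots,y_n,y_n). \tag{11}
$$

*2. The gradient at a nonsymmetric minimizer.* Suppose that $X_a\ne0$. The real normal form of a skew-symmetric matrix gives
$$
X=UNU^\top,\qquad N=I+L,\qquad L=\mathbb J\sinh\Lambda,
$$
with $U$ invertible, $\mathbb J=J\oplus\dots\oplus J$ and $\Lambda=\operatorname{diag}(\eta_1,\eta_1,\dots,\eta_n,\eta_n)\succeq0$. Here $\beta(X)=\|\Lambda\|_\Phi>0$. The matrix $D=\cosh\Lambda$ commutes with $L$, and $NN^\top=N^\top N=D^2$.

Write the derivative of $\Psi$ at $X$ in the direction $UYU^\top$ as $\operatorname{tr}(FY)$. In the notation of Lemma 6, $F=U^\top\Theta U$, and therefore
$$
FNF=U^\top\Theta X\Theta U=0 .
$$
Put $\Sigma=F_s+LF_a$. Then $F=\Sigma+N^\top F_a=\Sigma^\top+F_aN^\top$, so
$$
0=FNF=\Sigma^\top N\Sigma+\big(\Sigma^\top D^2F_a+F_aD^2\Sigma\big)+F_aD^2N^\top F_a .
$$
The bracketed term is skew-symmetric. Taking symmetric parts gives
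$$
\Sigma^\top\Sigma=(DF_a)^\top(DF_a).
$$
Hence $\Sigma=ODF_a$ for some orthogonal matrix $O$.

*3. Two directional derivatives.* We evaluate the derivative of $\Psi$ along two curves $UN(\tau)U^\top$, which need not stay in $\mathcal E$.

For $N(\tau)=I+\mathbb J\sinh((1+\tau)\Lambda)$, the value of $\alpha$ is fixed and $\beta$ is multiplied by $1+\tau$. Therefore
$$
(1+\epsilon)\beta(X)=\operatorname{tr}(\mathbb J\Lambda DF_a)=\operatorname{tr}(\mathbb J\Lambda O^\top\Sigma).
$$

Next take $N(\tau)=e^{\tau\Omega^\top}Ne^{\tau\Omega}$ with $\Omega^\top=\frac12\mathbb J\Lambda O^\top$. Since $NF+N^\top F^\top=2\Sigma$, the derivative of $\Psi$ along this curve is
$$
\operatorname{tr}\big(F(\Omega^\top N+N\Omega)\big)=2\operatorname{tr}(\Omega^\top\Sigma)=(1+\epsilon)\beta(X). \tag{12}
$$
But $\beta$ is constant on this curve. By (10), with $M_1=U^\top HU$ and $M_2=e^{\tau\Omega^\top}e^{\tau\Omega}$, the change in $\alpha$ is at most
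$$
\|\log M_2\|_\Phi=|\tau|\,\|\Omega+\Omega^\top\|_\Phi+O(\tau^2)\le|\tau|\,\beta(X)+O(\tau^2).
$$
The map $\alpha\mapsto(\epsilon^p+\alpha^p)^{1/p}$ is $1$-Lipschitz, so the derivative of $\Psi$ is at most $\beta(X)$. This contradicts (12). Hence $X_a=0$.

*4. Comparison with a doubled spectrum.* The minimizer is symmetric, positive definite and in $\mathcal E$. The increasing eigenvalues $d_i'$ of $X^{-1}$ therefore satisfy $d'_{2i-1}=d'_{2i}$. Applying (10) with $M_1=X^{-1}$ and $M_2=X^{1/2}HX^{1/2}$ yields
$$
\sum_{i\in\mathcal I}\log\frac{d_{2i}}{d_{2i-1}}
=\sum_{i\in\mathcal I}\Big(\log\frac{d_{2i}}{d'_{2i}}-\log\frac{d_{2i-1}}{d'_{2i-1}}\Big)
\le\Phi(\log d-\log d')\le\alpha(X).
$$
Insert (11), let $\epsilon\to0$, and then let $p\to\infty$. ∎

### 4.1. Proof of the pairing law

*Proof of Theorem 3.* The matrices $C=P^{-1/2}RQ^{-1/2}$ and $T=P^{-1/2}Q^{-1/2}$ have singular values $\cos\theta_i$ and $\cot\varphi_i$, respectively. Congruence by $P^{-1/2}\oplus Q^{-1/2}$ takes $\Pi-\rho\Gamma$ to $H-\rho(I+K)$, where
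$$
H=\begin{pmatrix}I&C\\C^\top&I\end{pmatrix},\qquad K=\begin{pmatrix}0&T\\-T^\top&0\end{pmatrix}. \tag{13}
$$
By (4), the eigenvalues of $H$ are $d_k=1-\cos\theta_k=2\sin^2(\theta_k/2)$ for $1\le k\le2n$. For $K$ we have $y_j=\operatorname{arsinh}\cot\varphi_j=\log\cot(\varphi_j/2)$. If $\theta_1>0$, Theorem 2 and Proposition 7 give (5).

If $\theta_1=0$, replace $V,W$ by $[V,\sqrt\delta\,V,0]$ and $[W,0,\sqrt\delta\,W]$ with $\delta>0$. This preserves $A_2$ and $R$ and multiplies $P$ and $Q$ by $1+\delta$, so all angles become positive. Apply the case just proved and let $\delta\to0$. ∎

## 5. Realizations with prescribed angles

We work in continuous time and allow separate coordinates for the two state matrices.

**Lemma 8 (Return to discrete time).** *Let $a,b$ be positive stable, $P,Q_0\succ0$, $T$ invertible and $v,w\in\mathbb R^{n\times m}$, with*
$$
aP+Pa^\top=vv^\top,\qquad b^\top Q_0+Q_0b=ww^\top,\qquad aC+Cb=Tb-aT=vw^\top. \tag{14}
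$$
*Then there is a stable datum with $m$ columns for which the $\cos\theta_i$ and the $\cot\varphi_i$ are the singular values of $P^{-1/2}CQ_0^{-1/2}$ and $P^{-1/2}TQ_0^{-1/2}$, respectively.*

*Proof.* The data $(a,\,TbT^{-1},\,v,\,T^{-\top}w)$ satisfy (8) with $Q=T^{-\top}Q_0T^{-1}$ and $R=CT^{-1}$. Positive stability allows (7) to be inverted. The two spectra follow from $RQ^{-1}R^\top=CQ_0^{-1}C^\top$ and $Q^{-1}=TQ_0^{-1}T^\top$. ∎

Call a system as in Lemma 8 a *block* if $P=Q_0=I$. Its *width* is $m$. We need two kinds. In both, $t=\cot\varphi$.

*Scalar blocks.* Let $\varphi\le\theta\le\pi/2$ and $c=\cos\theta$. Take $C=c$, $T=t$, $a=t-c>0$ and $b=t+c$. Then (14) requires the row vectors $v,w$ to have Gram matrix
$$
2\begin{pmatrix}t-c&tc\\tc&t+c\end{pmatrix}.
$$
Its determinant is $4(t^2\sin^2\theta-\cos^2\theta)\ge0$. The rows of its positive semidefinite square root give a block of width two, depending continuously on $(\theta,\varphi)$.

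*Pair blocks.* Let $0\le\theta_1\le\theta_2\le\pi/2$ satisfy (6) for $k=1$. Put $c_i=\cos\theta_i$, $C=\operatorname{diag}(c_1,c_2)$, $T=tJ$, and
$$
M_0=2tI+CJ-JC=\begin{pmatrix}2t&c_1-c_2\\c_1-c_2&2t\end{pmatrix},\qquad M_\pm=M_0\pm2tC. \tag{15}
$$
With $h_i=\sin(\theta_i/2)$, the condition $M_-\succeq0$ reads $h_2^2-h_1^2\le2th_1h_2$. Since $2t=\cot\frac\varphi2-\tan\frac\varphi2$, this is
$$
\big(h_1-h_2\tan\tfrac\varphi2\big)\big(h_1+h_2\cot\tfrac\varphi2\big)\ge0,
$$
which holds by (6). Hence $M_+\succeq M_-\succeq0$, and $M_-\succ0$ if (6) is strict. Take
$$
a=b^\top=tI+CJ,\qquad v=\tfrac1{\sqrt2}\big[M_+^{1/2},\,M_-^{1/2}\big],\qquad w=\tfrac1{\sqrt2}\big[M_+^{1/2},\,-M_-^{1/2}\big]. \tag{16}
$$
Then
$$
a+a^\top=b+b^\top=M_0=vv^\top=ww^\top,\qquad aC+Cb=Tb-aT=2tC=vw^\top .
$$
Both $a$ and $b$ have trace $2t$ and determinant $t^2+c_1c_2$, so they are positive stable. This is a block of width four.

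If (6) is strict and $\theta_2<\pi/2$, Appendix A gives a block of width two with the same $C$ and $T$, depending continuously on $(\theta_1,\theta_2,\varphi)$.

*Proof of Theorem 4.* Necessity in (i) is Theorem 3 with $|\mathcal I|=1$. For sufficiency, take the pair blocks (16) for $(\theta_1,\theta_2),(\theta_3,\theta_4),\dots$, and a scalar block for $\theta_n$ if $n$ is odd. Their direct sum, with disjoint columns, has width $2n$. Apply Lemma 8.

For (ii) and (iii), the blocks will share two columns and run on different time scales. Let $z_0$ be the target: $(\theta_1,\dots,\theta_n,\varphi)\in\mathbb R^{n+1}$ in (ii), and the two lists in $\mathbb R^{2n}$ in (iii). The hypotheses persist on a small closed ball $\mathcal B$ centred at $z_0$.

For $z\in\mathcal B$ choose blocks $(a_i,b_i,v_i,w_i,C_i,T_i)$ of width two that depend continuously on $z$. In (ii) these are the pair blocks of Appendix A, with one scalar block if $n$ is odd. In (iii) they are the $n$ scalar blocks for $(\theta_i,\varphi_i)$. Set
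$$
a=\bigoplus_i\epsilon^{2i}a_i,\qquad b=\bigoplus_i\epsilon^{2i}b_i,
$$
and form $v,w\in\mathbb R^{n\times2}$ by stacking the matrices $\epsilon^iv_i$ and $\epsilon^iw_i$.

We solve (14) block by block. The diagonal blocks of $P,Q_0,C,T$ can be taken to be $I,I,C_i,T_i$. For $i\ne j$, the equation for $T$ is
$$
\epsilon^{2j}T_{ij}b_j-\epsilon^{2i}a_iT_{ij}=\epsilon^{i+j}v_iw_j^\top .
$$
Divide by $\epsilon^{2\min(i,j)}$. As $\epsilon\to0$, the operator on the left tends to multiplication by the invertible matrix $b_j$ or $-a_i$, while the right side is $O(\epsilon)$. For small $\epsilon$ there is thus a unique solution. It is continuous in $z$ and is $O(\epsilon)$ uniformly on $\mathcal B$. The off-diagonal equations for $P,Q_0,C$ have the same powers of $\epsilon$ and invertible coefficients, so the same conclusion holds for them.

For small $\epsilon$, therefore, $P,Q_0\succ0$ and $T$ is invertible throughout $\mathcal B$, and Lemma 8 yields stable data with $m=2$. Let $f_\epsilon(z)$ record their values of $(\theta_1,\dots,\theta_n,\varphi_1)$ in (ii), or both lists in (iii). The map $f_\epsilon$ is continuous and tends to the identity uniformly on $\mathcal B$.

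Hence $z\mapsto z_0+z-f_\epsilon(z)$ maps $\mathcal B$ into itself for small $\epsilon$. Brouwer's theorem gives a fixed point, at which $f_\epsilon(z)=z_0$. ∎

## 6. Sharpness and scope

Equality in (5) is attained simultaneously for all $\mathcal I\subset\{1,\dots,\lceil n/2\rceil\}$, for every value of $\varphi_1$. To see this, start from $\theta_n=\pi/2$ if $n$ is even, or $\theta_n=\varphi$ if $n$ is odd. Work downwards with equality in (6) and with $\theta_{2i}=\theta_{2i+1}$, and apply Theorem 4(i).

When the whole list $(\varphi_i)$ is prescribed, (5) is not sufficient. For $n=2$, put $c_i=\cos\theta_i$, $t_i=\cot\varphi_i$ and $\xi=1-\rho$. Expanding Theorem 2 in the coordinates (13) gives
$$
\begin{aligned}
0&\le\det\big(\xi^2I-(C+\rho T)^\top(C-\rho T)\big)\\
&\le\xi^4+\xi^2\big(\rho^2(t_1^2+t_2^2)-c_1^2-c_2^2\big)+(c_1c_2+\rho^2t_1t_2)^2 .
\end{aligned}
$$
The values $c_1=\frac34$ and $c_2=t_1=\frac12$ satisfy (5) for all $0<t_2\le t_1$. Yet at $\rho=\frac13$ the last expression tends to $-55/5184$ as $t_2\to0$. We do not determine the joint range of both complete lists.

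The pairing depends on the data being real. For complex data with conjugate transposes, the scalars $a=\bar b=t+\mathrm ic$, $C=c$, $T=\mathrm it$ form a block for all $t>0$ and $0\le c\le1$, with $v,w$ of Gram matrix $2t\begin{pmatrix}1&c\\c&1\end{pmatrix}$. Direct sums then realize every pair of lists.

## 7. Consequences

**Corollary 9 (No spectral identity survives).** *For $m\ge2$, no nonzero polynomial in the $2n$ nonleading coefficients of the characteristic polynomials of the matrices (1) vanishes on all stable data.*

*Proof.* By Theorem 4(iii), with zero columns appended if $m>2$, the attained coefficient vectors contain a nonempty open subset of $\mathbb R^{2n}$. ∎

**Corollary 10 (Parity and total splitting).** *Every stable datum, for any $m$, has the following properties.*

*(i) The number of zero principal angles is even.*

*(ii) If $n$ is odd, then $\theta_n\ge\varphi_1$.*

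*(iii) With products over $1\le k\le n$,*
$$
\prod_{k\text{ odd}}\tan\frac{\theta_k}2\ \ge\ \prod_k\tan\frac{\varphi_k}2\,\prod_{k\text{ even}}\tan\frac{\theta_k}2 .
$$

*(iv) $\displaystyle\sum_{i\le n/2}(\theta_{2i}-\theta_{2i-1})\le\sum_{j=1}^n\cot\varphi_j$.*

*Proof.* Parts (i) and (ii) follow from (6) with $\varphi=\varphi_1$. Part (iii) is (5) for $\mathcal I=\{1,\dots,n\}$, rewritten using (4).

For (iv) with $\theta_1>0$, take logarithms in (iii). On $(0,\pi/2]$, the function $\log\tan(\theta/2)$ is nonpositive and has derivative at least one. Also $\log\cot(\varphi/2)\le\cot\varphi$. These facts give (iv). The case $\theta_1=0$ follows by the approximation in Section 4.1. ∎

**Corollary 11 (Angles that do not constrain the correlations).** *With $m$ unrestricted, a list $(\theta_i)$ occurs in stable data together with every list $0<\varphi_1\le\dots\le\varphi_n<\pi/2$ if and only if $\theta_k=\theta_{k+1}$ for every odd $k\le n$.*

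*Proof.* For necessity, let $\varphi\to\pi/2$ in (6).

For sufficiency, consider one pair of equal angles and two prescribed values $t_1,t_2$ of $\cot\varphi_j$. Use the block (16) with $C=cI$ and $t=(t_1+t_2)/2$. The matrix $S=\operatorname{diag}(1,-1)$ satisfies $Sb=aS$. So $T$ may be replaced by $tJ+\frac12(t_1-t_2)S$, whose singular values are $t_1,t_2$.

If $n$ is odd, the hypothesis gives $\theta_n=\pi/2$, and the scalar block allows any $\varphi$. Take the direct sum. ∎

## 8. Remarks

**Remark 12 (Recovering rank one).** Identity (9) contains the De Cock–De Moor identity. Let $m=1$, let $P,Q,I+PQ$ be invertible, and suppose that $A_2$ is diagonalizable. Work in complex coordinates with $b=\operatorname{diag}(\mu_i)$, keeping non-conjugating transposes.

Write $G(\rho)=G_0-\rho G_1$. The constant and quadratic coefficients of $\Xi$ are $\Xi_0=Q-R^\top P^{-1}R$ and $\Xi_2=Q+P^{-1}$. From (8) and (9),
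$$
Q_{ij}=\frac{w_iw_j}{\mu_i+\mu_j},\qquad
(\Xi_0)_{ij}=\frac{G_{0,i}G_{0,j}}{\mu_i+\mu_j},\qquad
(\Xi_2)_{ij}=\frac{G_{1,i}G_{1,j}}{\mu_i+\mu_j}.
$$
The diagonal of the linear coefficient of (9) gives $G_{0,i}G_{1,i}=w_i^2\ne0$. With $B=\operatorname{diag}(G_{0,i}/w_i)$, we get $\Xi_0=BQB$ and $\Xi_2=B^{-1}QB^{-1}$. Thus
$$
I-Q^{-1}R^\top P^{-1}R=Q^{-1}BQB\qquad\text{and}\qquad I-(I+PQ)^{-1}=BQ^{-1}BQ
$$
are similar. This last step is the dual form of the product reversal of Gillberg and Löfberg (2026). For $m\ge2$, the scalar products $G_{0,i}G_{1,i}$ become bilinear products of rows, and the division defining $B$ is unavailable. The positivity in (9) persists.

**Remark 13 (Relation to previous work).** We know of no earlier inequality between the two spectra that holds for all stable multicolumn data. In the scalar case, the prescription of their common value is related to the inverse problem for angles between model spaces treated by Wunderlich (2026, §3.7).

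Several tools are borrowed. The numbers $\pm\arctan\sinh y_j$ in Proposition 7 are the phases of $I+K$ in the sense of Wang, Chen, Khong and Qiu (2020), where phases bound the arguments of eigenvalues. Here they bound alternate gaps of the symmetric member of a pencil. The commutation and block Toeplitz structure in Lemma 6 are familiar from the variational analysis of spectral functions (Burke and Overton, 2001). The conclusion $\Theta^2=0$ uses the even multiplicities. Decoupling by separated time scales is a standard singular-perturbation device (Kokotović, Khalil and O'Reilly, 1986).

## 9. Conclusion

Beyond rank one, the two De Cock–De Moor spectra satisfy no polynomial relation, but for real stable data they still constrain each other. The Lyapunov identity (9) gives their equality when $m=1$ and a parity law for every $m$. That law bounds the splitting of consecutive pairs of principal angles by the canonical correlations.

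With the number of columns unrestricted, the bounds describe exactly the joint range of the angles and the smallest correlation. Two questions remain open: the joint range of both complete lists, and which repeated or boundary lists can be realized with two columns.

## Appendix A. A pair block of width two

Use the notation of (15), with (6) strict and $\theta_2<\pi/2$. Then $C\succ0$ and $M_\pm\succ0$. For a symmetric $2\times2$ matrix $S$, put
$$
Y=S-J,\qquad a=(T-C)Y,\qquad b=Y(T+C),
$$
$$
\mathcal L(S)=CS+SC+t(SJ-JS).
$$
Using $JX+X^\top J=(\operatorname{tr}X)J$ for $2\times2$ matrices, we find
$$
\begin{gathered}
a+a^\top=M_0-\mathcal L(S),\qquad b+b^\top=M_0+\mathcal L(S),\\
aC+Cb=Tb-aT=TYC+CYT=2tC+\tfrac t2\big(\operatorname{tr}\mathcal L(S)\big)J .
\end{gathered} \tag{17}
$$
Since $\operatorname{tr}(S\mathcal L(S))=2\operatorname{tr}(SCS)>0$ for $S\ne0$, the map $\mathcal L$ is invertible on symmetric matrices.

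For $\omega=xI+yJ$, let $E=M_-^{1/2}\omega M_+^{1/2}$. The linear map
$$
(x,y)\mapsto(\operatorname{tr}E,\ E_{12}-E_{21})
$$
is invertible. Indeed, $\det E>0$ when $\omega\ne0$, whereas a traceless symmetric matrix has nonpositive determinant. There is therefore a unique rotation $\omega$ whose image is a positive multiple of $(1,-t)$. For this rotation, $E-E^\top=-t(\operatorname{tr}E)J$. Define
$$
v=\frac{M_+^{1/2}+M_-^{1/2}\omega}{\sqrt2},\qquad
w=\frac{M_+^{1/2}-M_-^{1/2}\omega}{\sqrt2},\qquad
S=-\mathcal L^{-1}(E_s).
$$
Then
$$
vv^\top=M_0+E_s,\qquad ww^\top=M_0-E_s,\qquad vw^\top=2tC-\tfrac t2(\operatorname{tr}E)J .
$$
Comparison with (17) gives (14) with $P=Q_0=I$. Every choice made is continuous in $(\theta_1,\theta_2,\varphi)$.

It remains to prove positive stability. Both $T+C$ and $T-C$ have determinant $t^2+c_1c_2>0$. If $Y$ were singular, then $bu=0$ for some real $u\ne0$. Since $|w^\top u|^2=2u^\top bu=0$, equation (14) would give $aCu=aTu=0$. The vectors $Cu$ and $Ju$ are independent because $u^\top Cu>0=u^\top Ju$. This would force $a=0$ and hence $Y=0$, which is impossible because $Y$ has skew part $-J$.

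So $a$ and $b$ are invertible with positive semidefinite symmetric parts, and their determinants are positive. Their traces are $\frac12\operatorname{tr}vv^\top$ and $\frac12\operatorname{tr}ww^\top$, which are positive because $vw^\top\ne0$. Both matrices are therefore positive stable.
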